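# The Exponential Gap between Linear and Lipschitz Stability of Global Error Bounds for Convex Inequality Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao proved that stability of the global error bound of a convex inequality system in $\mathbb R^m$ can be tested by adding the same linear term to all constraints. We determine how large a modulus such a test still allows. Suppose that every linear perturbation of norm at most $\varepsilon$, vanishing at a boundary point of the solution set, gives a modulus at most $c$. For $c\varepsilon\ge1$ and $\ln 2<c\delta<c\varepsilon$, we find in every dimension the least upper bound for the modulus under $\delta$-Lipschitz perturbations that preserve convexity and vanish at a boundary point. If also $\delta\le\varepsilon-1/c$, this bound for a single inequality lies between $c(2e^{c\delta}-2)$ and $c(2e^{c\delta}-1)$, so an exponential loss is unavoidable. In the same range we find the exact constants for semi-infinite systems, with and without restrictions on active indices. We also prove that the test always yields Lipschitz stability with the same radius $\varepsilon$ if and only if $c\varepsilon<1$.

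## 1. Introduction

The purpose of this paper is to find the best constants in the passage from linear to Lipschitz perturbations for global error bounds of convex inequality systems. An error bound estimates the distance to the solution set by a multiple of the constraint violation, and the least such multiple is its modulus. Since Hoffman's theorem [5] on linear systems, these moduli have governed many sensitivity estimates and convergence rates. Their size under inexact data therefore matters as much as their finiteness.

Uniform boundedness of the modulus under perturbations was characterized by Luo and Tseng [8] for linear systems and studied by Deng [2] for convex ones; see also Azé and Corvellec [1]. Subdifferential criteria were given by Ngai, Kruger and Théra [9] and, in Banach spaces, by Kruger, Ngai and Théra [7]. Kruger, López and Théra [6] obtained a formula for the radius of local error bounds and estimates in the global case. Wei, Théra and Yao [11] gave criteria in terms of directional derivatives and later extended them to Banach spaces [12, 13].

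A notable feature of [11, Theorems 10 and 15] is that a very small family of perturbations decides stability. Suppose that the modulus stays below $c$ whenever the same term $\langle u,x-b\rangle$ is added to all constraints, where $\|u\|\le\varepsilon$ and $b$ is a boundary point of the solution set. Then the modulus stays below some $c'$ under admissible Lipschitz perturbations of some size $\delta$. These theorems do not say how $(c',\delta)$ depends on $(c,\varepsilon)$, and to our knowledge the optimal dependence has not been determined. The radius theorem of Dontchev, Lewis and Rockafellar [3], in which linear perturbations are as harmful as Lipschitz ones, might suggest that $c'$ is comparable to $c$ when $\delta=\varepsilon/2$.

We show that the loss is exponential. If $c\varepsilon\ge1$ and $\ln2<c\delta<c\varepsilon$, the best constant for a single inequality is, in every dimension,
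$$
c'=\min_{\delta<t\le\varepsilon}\frac{2e^{ct-1}-1}{t-\delta}.
$$
For $c=100$, $\varepsilon=1$ and $\delta=1/2$, this exceeds $10^{24}$. The same constant is optimal for semi-infinite systems under the active index conditions of [11]. Those conditions can be removed, and the exact price is that the factor $2$ becomes $2(1+c\varepsilon)/(1+c\varepsilon-c\delta)$. The lower bounds come from a truncated entropy function. Outside the stated range we have $c\delta<1$, and there we give only upper bounds for these constants.

Section 2 fixes the notation and the classes of perturbations. Section 3 treats a single inequality: it contains the optimal constant (Theorem 3.9) and decides when the radius $\varepsilon$ can be kept (Theorem 3.10). Section 4 treats semi-infinite systems (Theorem 4.1) and a test at only one boundary point (Theorem 4.2). Section 5 contains concluding remarks.

## 2. Preliminaries

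We equip $\mathbb R^m$ with the Euclidean norm. Let $\Gamma_0(\mathbb R^m)$ be the set of proper lower semicontinuous convex functions. For $g\in\Gamma_0(\mathbb R^m)$, we write $\partial g(x)$ for the subdifferential and $g'(x,h)$ for the directional derivative, and we put
$$
S_g:=\{x:g(x)\le0\},\qquad \tau_{\min}(g):=\inf\{\tau>0: d(x,S_g)\le\tau[g(x)]_+\ \text{for all }x\}.
$$
We use the following known criterion; see [1] and [11, Theorem 2(i)].

**Lemma 2.1.** *Let $g\in\Gamma_0(\mathbb R^m)$, $S_g\neq\emptyset$ and $T>0$. Then $\tau_{\min}(g)\le T$ if and only if $\|w\|\ge1/T$ whenever $g(x)>0$ and $w\in\partial g(x)$.*

For $w\in\partial g(x)$, the subgradient inequality gives
$$
y\ne x,\quad \|x-y\|\le T\,(g(x)-g(y))\quad\Longrightarrow\quad\|w\|\ge1/T. \tag{1}
$$

Throughout, the unperturbed function $f\in\Gamma_0(\mathbb R^m)$ satisfies $\emptyset\ne\operatorname{bdry}(S_f)\subseteq f^{-1}(0)$. Let $c,\varepsilon,\delta>0$ and $\bar x\in\operatorname{bdry}(S_f)$.

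* $f$ is *$(c,\varepsilon)$-linearly stable at $\bar x$* if $\tau_{\min}(f+\langle u,\cdot-\bar x\rangle)\le c$ whenever $\|u\|\le\varepsilon$. It is *$(c,\varepsilon)$-linearly stable* if this holds at every boundary point. The latter is condition (iii) of [11, Theorem 10].
* $g\in\Gamma_0(\mathbb R^m)$ is a *$\delta$-perturbation of $f$ at $\bar x$* if $g=f+p$, where $p:\mathbb R^m\to\mathbb R$, $\operatorname{Lip}(p)\le\delta$ and $p(\bar x)=0$. These are the perturbations in condition (ii) of that theorem.
* $g\in\Gamma_0(\mathbb R^m)$ is *$\delta$-close to $f$ at $\bar x$* if $f-\delta\|\cdot-\bar x\|\le g\le f+\delta\|\cdot-\bar x\|$.

In the last two notions, omitting $\bar x$ means that it may be any boundary point. Every $\delta$-perturbation is $\delta$-close.

Our main range of parameters is
$$
c\varepsilon\ge1,\qquad \ln2<c\delta<c\varepsilon. \tag{R}
$$
In this range, and for $K\ge1$, put
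$$
\Theta_K:=\min_{\delta<t\le\varepsilon}\frac{2Ke^{ct-1}-1}{t-\delta},\qquad \kappa:=\frac{1+c\varepsilon}{1+c\varepsilon-c\delta}.
$$
The number $1/\Theta_K$ is the maximum of a jointly continuous function over $t\in[\delta,\varepsilon]$. Hence $\Theta_K$ depends continuously on $(K,c,\varepsilon,\delta)$.

Replacing $(f,g,c,\varepsilon,\delta)$ by $(cf,cg,1,c\varepsilon,c\delta)$ divides all moduli and $\Theta_K$ by $c$ and leaves $\kappa$ unchanged. We may therefore construct examples with $c=1$.

**Lemma 2.2.** *Assume (R) and let $K\ge1$.*

*(i) The minimum defining $\Theta_K$ is attained at some $t\ge1/c$, and $\Theta_K\ge\max\{c,1/(\varepsilon-\delta)\}$.*

*(ii) If $\delta\le\varepsilon-1/c$, then $c(2Ke^{c\delta}-2)\le\Theta_K\le c(2Ke^{c\delta}-1)$.*

*Proof.* Put $Z:=2Ke^{c\delta}>4$ and $s:=c(t-\delta)$. We are minimizing $c\,\theta(s)$, where $\theta(s):=(Ze^{s-1}-1)/s$. The derivative $\theta'(s)$ has the sign of $1-Z(1-s)e^{s-1}$. This expression increases for $s>0$ and is negative at $s=1/2$. So $\theta$ is strictly decreasing on $(0,1/2]$, and a minimizer satisfies $ct\ge\min\{c\varepsilon,c\delta+1/2\}\ge1$. At this point $2Ke^{ct-1}-1\ge2ct-1\ge ct\ge1$, which gives (i).

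For (ii), note that $\theta(1)=Z-1$ and that $\theta(s)\ge Z-1/s\ge Z-2$ for $s\ge1/2$. ∎

## 3. Optimal Stability Constants for a Single Convex Inequality

We first bound the modulus of a perturbed inequality and then construct examples showing that the bound is optimal.

### 3.1. Upper Bounds

Fix $\bar x\in\operatorname{bdry}(S_f)$. After a translation we take $\bar x=0$ in this subsection. For $|s|\le\varepsilon$, consider the closed sets
$$
C_s:=\{x: f(x)\le s\|x\|\}.
$$
All of them contain $0$, and $C_0=S_f$. Linear stability controls how fast they can shrink as $s$ decreases.

**Proposition 3.1.** *Let $f$ be $(c,\varepsilon)$-linearly stable at $0$.*

*(i) If $p:\mathbb R^m\to\mathbb R$ is convex, $\operatorname{Lip}(p)\le\varepsilon$ and $p(0)=0$, then $\tau_{\min}(f+p)\le c$.*

*(ii) For all $x$ and all $|s|\le\varepsilon$, one has $d(x,C_s)\le c\,[f(x)-s\|x\|]_+$.*

*(iii) If $-\varepsilon\le r\le s\le\varepsilon$ and $z\in C_s$, there is $y\in C_r$ with*
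$$
\|z-y\|\le(e^{c(s-r)}-1)\|y\|.
$$
*In particular, $\|z\|\le e^{c(s-r)}\|y\|$.*

*Proof.* (i) Let $(f+p)(x)>0$ and $w\in\partial(f+p)(x)$. Write $w=v+u$ with $v\in\partial f(x)$ and $u\in\partial p(x)$. Then $\|u\|\le\varepsilon$ and $p(x)\le\langle u,x\rangle$. Thus $f+\langle u,\cdot\rangle$ is positive at $x$ and has $w$ as a subgradient there. Lemma 2.1 gives first $\|w\|\ge1/c$ and then (i).

(ii) For $s\le0$, apply (i) with $p=-s\|\cdot\|$. For $s>0$ and $x\ne0$, put $u:=sx/\|x\|$. The solution set of $f-\langle u,\cdot\rangle\le0$ is contained in $C_s$, so its error bound at $x$ gives the claim. The case $x=0$ is trivial.

(iii) Take an integer $N>c(s-r)$ and put $h:=(s-r)/N$. Let $z_0:=z$, and let $z_{j+1}$ be a nearest point to $z_j$ in $C_{s-(j+1)h}$. By (ii), $\|z_{j+1}-z_j\|\le ch\|z_j\|$, and so
$$
(1-ch)\|z_j\|\le\|z_{j+1}\|\le(1+ch)\|z_j\|.
$$
It follows that $\|z_N\|\le e^{c(s-r)}\|z\|$ and
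$$
\|z-z_N\|\le ch\sum_{i=1}^N(1-ch)^{-i}\|z_N\|=\big((1-ch)^{-N}-1\big)\|z_N\|.
$$
Any cluster point $y$ of the endpoints $z_N\in C_r$, as $N\to\infty$, has the required property. ∎

The estimate in (iii) is a discrete form of the Gehring–Palka inequality [4] for the metric $\|dx\|/\|x\|$. The next lemma uses Robinson's idea [10] of bounding the modulus by a ratio of distance to slack.

**Lemma 3.2.** *Let $f$ be $(c,\varepsilon)$-linearly stable at $0$, let $g$ be $\delta$-close to $f$ at $0$ with $\delta\le\varepsilon$, and let $T\ge c$. Suppose that for every $z\in C_\delta$ there is $y$ such that*
$$
\|z-y\|\le-T\,g(y). \tag{2}
$$
*Then $\tau_{\min}(g)\le T$.*

*Proof.* Let $0<g(x)<+\infty$. By Proposition 3.1(ii), some $z\in C_\delta$ satisfies $\|x-z\|\le c\,g(x)$. Choose $y$ as in (2). Then $g(y)\le0$, so $y\ne x$, and $\|x-y\|\le T(g(x)-g(y))$. Now apply (1) and Lemma 2.1. ∎

**Corollary 3.3.** *If $f$ is $(c,\varepsilon)$-linearly stable at $0$ and $g$ is $\delta$-close to $f$ at $0$ with $\delta<\varepsilon$, then*
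$$
\tau_{\min}(g)\le\Omega:=\min_{\delta<t\le\varepsilon}\frac{e^{c(t+\delta)}-1}{t-\delta}.
$$

*Proof.* Clearly $\Omega\ge c$. Let $t$ attain the minimum and let $z\in C_\delta$. Proposition 3.1(iii) gives $y\in C_{-t}$ with $\|z-y\|\le(e^{c(t+\delta)}-1)\|y\|$. Since $g(y)\le-(t-\delta)\|y\|$, inequality (2) holds with $T=\Omega$. ∎

Linear stability at the other boundary points gives more information.

**Proposition 3.4.** *Let $f$ be $(c,\varepsilon)$-linearly stable.*

*(i) For all $x\notin S_f$, one has $f(x)\ge(\varepsilon+1/c)\,d(x,S_f)$.*

*(ii) If $S_f$ is unbounded, then so is $C_{-\varepsilon}$.*

*(iii) Suppose that $S_f$ is bounded and $c\varepsilon\ge1$. Let $x_0$ minimize $f$ and put $D:=-f(x_0)$. Then $\|x-x_0\|\le cD$ for all $x\in S_f$.*

*Proof.* (i) Suppose that $f\ge\eta\,d(\cdot,S_f)$ outside $S_f$ for some $\eta>0$; this is true for $\eta=1/c$. Let $f(x)>0$ and $v\in\partial f(x)$, so that $\|v\|\ge\eta$. Let $b$ be the projection of $x$ onto $S_f$. For $0<r<\min\{\eta,\varepsilon\}$ and $u:=-rv/\|v\|$, we have
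$$
f(x)+\langle u,x-b\rangle\ge(\eta-r)\|x-b\|>0.
$$
Hence $\|v\|-r=\|v+u\|\ge1/c$. By Lemma 2.1, we may replace $\eta$ by $\min\{\eta,\varepsilon\}+1/c$. Finitely many such steps give $\eta=\varepsilon+1/c$.

(ii) Apply Proposition 3.1(iii) with $s=0$ and $r=-\varepsilon$.

(iii) Let $b\in\operatorname{bdry}(S_f)\setminus\{x_0\}$ and $0<r<1/c$. Put $u:=r(x_0-b)/\|x_0-b\|$, so that $\|u\|\le\varepsilon$. The function $f+\langle u,\cdot-b\rangle$ has the subgradient $u$ at $x_0$. By Lemma 2.1 it is nonpositive there, that is, $r\|x_0-b\|\le D$. Let $r\uparrow1/c$, and note that a farthest point of $S_f$ from $x_0$ is a boundary point. ∎

**Theorem 3.5.** *Assume (R). Let $f$ be $(c,\varepsilon)$-linearly stable and let $g$ be $\delta$-close to $f$. Then $\tau_{\min}(g)\le\Theta_\kappa$. If in addition*
$$
g'(x,h)\le f'(x,h)+\delta\quad\text{for all }x\in\operatorname{dom}f\setminus S_f\text{ and }\|h\|=1, \tag{3}
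$$
*then $\tau_{\min}(g)\le\Theta_1$.*

*Proof.* We may assume that $g$ is $\delta$-close to $f$ at $0$.

Suppose first that $S_f$ is unbounded. By Proposition 3.4(ii), there are points $y_j$ with $\|y_j\|\to\infty$ and $g(y_j)\le-(\varepsilon-\delta)\|y_j\|$. For any $w\in\partial g(x)$, the inequality $\|w\|\,\|x-y_j\|\ge g(x)-g(y_j)$ then gives $\|w\|\ge\varepsilon-\delta$. Both assertions follow from Lemmas 2.1 and 2.2(i).

Now let $S_f$ be bounded. Take $x_0$ and $D$ from Proposition 3.4(iii), and put $\rho:=\|x_0\|\le cD$.

*Claim. For each $K\ge1$ there is $y$ such that*
$$
\rho+\|z-x_0\|\le K(\rho+cD)\quad\Longrightarrow\quad\|z-y\|\le-\Theta_K\,g(y). \tag{4}
$$

If $D=0$, the premise forces $z=x_0=0$, and $y=0$ works. Otherwise $\rho>0$ and $k:=cD/\rho\ge1$. The premise then reads
$$
\|z-x_0\|\le(K(1+k)-1)\rho.
$$
Let $t\ge1/c$ attain the minimum in $\Theta_K$. We use the inequality $(1+\xi)e^{-\xi}\le2/e$, valid for $\xi\ge1$.

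Suppose that $k\le ct$, and put $E:=e^{ct-k}$. Since $x_0\in C_{-k/c}$, Proposition 3.1(iii) gives $y\in C_{-t}$ with $\|x_0-y\|\le(E-1)\|y\|$ and $\rho\le E\|y\|$. Therefore
$$
\|z-y\|\le\big(K(1+k)E-1\big)\|y\|\le(2Ke^{ct-1}-1)\|y\|.
$$
Together with $g(y)\le-(t-\delta)\|y\|$, this gives (4).

Suppose that $k>ct$, and take $y:=x_0$. Then $g(y)\le-(k/c-\delta)\rho<0$ and
$$
\frac{\|z-y\|}{-g(y)}\le\frac{K(1+k)-1}{k/c-\delta}\le\frac{K(1+ct)-1}{t-\delta}\le\Theta_K.
$$
The middle inequality holds because the second fraction decreases in $k$ on $(c\delta,+\infty)$. This proves the claim.

For the first assertion, let $z\in C_\delta$ and put $A:=\rho+\|z-x_0\|\ge\|z\|$. Proposition 3.4(i) and (iii) give
$$
A\le\rho+cD+d(z,S_f)\le\rho+cD+\frac{c\delta}{1+c\varepsilon}A.
$$
Thus $A\le\kappa(\rho+cD)$. The claim and Lemma 3.2 yield $\tau_{\min}(g)\le\Theta_\kappa$.

Finally, assume (3), and let $g(x)>0$ and $w\in\partial g(x)$. If $x\in S_f$, then (4) applies with $z=x$ and $K=1$, and (1) gives $\|w\|\ge1/\Theta_1$. If $x\notin S_f$, let $h$ be the unit vector pointing from $x$ to its projection onto $S_f$. Convexity and Proposition 3.4(i) give $f'(x,h)\le-\varepsilon-1/c$. Hence $\|w\|\ge-g'(x,h)\ge1/c\ge1/\Theta_1$. The second assertion follows from Lemma 2.1. ∎

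### 3.2. Lower Bounds

The examples rest on the identity $\phi'(x)-\phi(x)/x=1$ for $\phi(x)=x\ln x-x$. Because of it, every function $\phi(x)+ux$ has slope exactly $1$ at its positive zero. Yet $\phi'$ changes by only $\delta$ on $[e^{-\delta},1]$, so a $\delta$-Lipschitz perturbation can flatten $\phi$ on this whole interval.

For $\varepsilon>0$, put $a:=e^{1-\varepsilon}$ and define on $\mathbb R$
$$
\psi(x):=\max\Big\{-(1+\varepsilon)x,\ -\varepsilon x,\ \max_{1-\varepsilon\le s\le1+\varepsilon}(sx-e^s)\Big\}. \tag{5}
$$
This function is convex and $(1+\varepsilon)$-Lipschitz. Explicitly,
$$
\psi(x)=\begin{cases}-(1+\varepsilon)x,&x\le0,\\ -\varepsilon x,&0\le x\le a,\\ x\ln x-x,&a\le x\le e^{1+\varepsilon},\\ (1+\varepsilon)x-e^{1+\varepsilon},&x\ge e^{1+\varepsilon}.\end{cases}
$$
For $\varepsilon\ge1$ and $M\ge1+\varepsilon$, let
$$
f_M(x):=\max\{\psi(x),\,M(x-2)\}.
$$
Then $S_{f_M}=[0,2]$. There is $x_M\in(1,2)$ such that $f_M=\psi$ on $(-\infty,x_M]$ and $f_M(x)=M(x-2)$ on $[x_M,+\infty)$. Moreover, $x_M\to2$ as $M\to\infty$.

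**Lemma 3.6.** *The function $\psi$ is $(1,\varepsilon)$-linearly stable at $0$. If $\varepsilon\ge1$ and $M\ge1+\varepsilon$, then $f_M$ is $(1,\varepsilon)$-linearly stable.*

*Proof.* Let $f$ be either function and let $b$ be a boundary point under consideration. Fix $|u|\le\varepsilon$ and put $q(x):=f(x)+u(x-b)$. We show that, apart from the finitely many breakpoints, $|f'(x)+u|<1$ implies $q(x)\le0$. Integration from the nearest point of $S_q$ then gives $d(\cdot,S_q)\le[q]_+$.

The pieces on which $|f'|\ge1+\varepsilon$ need no check. Two pieces remain.

On $(0,a)$ we have $f(x)=-\varepsilon x$. For $b=0$, this gives $q(x)=(u-\varepsilon)x\le0$. For $f=f_M$ and $b=2$, the condition $|u-\varepsilon|<1$ forces $u>0$, and again $q(x)\le0$.

On the piece where $f(x)=x\ln x-x$, the condition is $|\ln x+u|<1$. For $b=0$, we get $q(x)=x(\ln x+u-1)<0$. For $f=f_M$ and $b=2$, we have $x<2$ and
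$$
q(x)<x\ln x-x+(1+\ln x)(2-x)=2(1+\ln x-x)\le0.\qquad∎
$$

For $0<\delta<\varepsilon$ and $z>e^{1-\delta}$, put
$$
n(z):=\max_{\delta\le t\le\varepsilon}\frac{t-\delta}{ze^{t-1}-1}>0.
$$
This is continuous in $z$. When $c=1$, we have $1/n(e^{1+\delta})=\Omega$ and, under (R), $1/n(2K)=\Theta_K$.

**Lemma 3.7.** *For all $x\in\mathbb R$, one has $n(z)(x-z)\le\psi(x)+\delta x$. Equality holds at some $y_z\in[a,e^{1-\delta})$.*

*Proof.* Write $x\in[a,e^{1-\delta}]$ as $x=e^{1-t}$ with $\delta\le t\le\varepsilon$. Then
$$
\psi(x)+\delta x=-(t-\delta)x,\qquad z-x=(ze^{t-1}-1)x.
$$
So the inequality holds on this interval. Equality holds at the point $y_z$ corresponding to a maximizer $t$, which exceeds $\delta$. On $[0,a]$ both sides are affine, and the inequality holds at both endpoints. Hence the convex function $\psi(x)+\delta x-n(z)(x-z)$ has the local minimum $0$ at $y_z$, and this minimum is global. ∎

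The next lemma carries examples from $\mathbb R$ to any dimension.

**Lemma 3.8.** *Let $m\ge2$ and $\eta>0$, and define $c_\eta$ by $1/c_\eta=1/c+\eta$. Let $f:\mathbb R\to\mathbb R$ be convex, $L$-Lipschitz and $(c_\eta,\varepsilon+\eta)$-linearly stable, with $S_f=[0,2]$. If $N\ge\max\{\varepsilon+1/c,\ \varepsilon L/\eta\}$, then*
$$
\tilde f(x_1,x'):=f(x_1)+N\|x'\|_1
$$
*is $(c,\varepsilon)$-linearly stable on $\mathbb R\times\mathbb R^{m-1}$. Moreover, if $g\in\Gamma_0(\mathbb R)$ has $S_g\neq\emptyset$ and $\tilde g$ is defined in the same way, then $\tau_{\min}(\tilde g)\ge\tau_{\min}(g)$.*

*Proof.* Let $b=(b_1,b')\in\operatorname{bdry}(S_{\tilde f})$ and put $\mu:=\min\{b_1,2-b_1\}\ge0$. Then $N\|b'\|\le-f(b_1)\le L\mu$.

Suppose that $\|u\|\le\varepsilon$, $v\in\partial\tilde f(x)$ and $\|v+u\|<1/c$. Then $\|v\|<N$, which forces $x'=0$. Also $v_1\in\partial f(x_1)$ and $|v_1+u_1\pm\eta|<1/c_\eta$. Lemma 2.1, applied with the slopes $u_1\pm\eta$, gives
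$$
f(x_1)+u_1(x_1-\beta)\le-\eta|x_1-\beta|\qquad\text{for }\beta\in\{0,2\}.
$$
Combine these two inequalities with the weights $1-b_1/2$ and $b_1/2$, both at least $\mu/2$. Since $|x_1|+|x_1-2|\ge2$, we get $f(x_1)+u_1(x_1-b_1)\le-\eta\mu$. Therefore
$$
\tilde f(x)+\langle u,x-b\rangle\le-\eta\mu+\varepsilon L\mu/N\le0,
$$
and Lemma 2.1 proves the first assertion. The second follows from $S_{\tilde g}\subseteq S_g\times\mathbb R^{m-1}$ by considering the points $(x_1,0)$. ∎

We can now prove the main result of this section.

**Theorem 3.9.** *Assume (R) and fix any $m\ge1$. The supremum of $\tau_{\min}(g)$, over all $(c,\varepsilon)$-linearly stable $f\in\Gamma_0(\mathbb R^m)$ and all $\delta$-perturbations $g$ of $f$, equals*
$$
\Theta_1=\min_{\delta<t\le\varepsilon}\frac{2e^{ct-1}-1}{t-\delta}.
$$
*If also $\delta\le\varepsilon-1/c$, it lies between $c(2e^{c\delta}-2)$ and $c(2e^{c\delta}-1)$.*

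*Proof.* Every $\delta$-perturbation satisfies (3), so Theorem 3.5 gives the upper bound.

For the lower bound, first let $m=1$ and normalize $c=1$. Take $z\in(e/2,2)$. Then $z>e^{1-\delta}$ because $\delta>\ln2$. Choose $M\ge1+\varepsilon$ with $x_M>z$, put $f:=f_M$ and $n:=n(z)$, and define
$$
g(x):=\int_0^x\min\big\{f'(r)+\delta,\ \max\{n,\,f'(r)-\delta\}\big\}\,dr,
$$
where $f'$ is the right derivative. The integrand is nondecreasing and differs from $f'$ by at most $\delta$. Thus $g$ is a $\delta$-perturbation of $f$ at $0$.

By Lemma 3.7, $n-\delta\in\partial f(y_z)$. On $(0,y_z)$ we therefore have $f'+\delta\le n$, and so
$$
g(y_z)=\psi(y_z)+\delta y_z=n(y_z-z).
$$
On $(y_z,x_M)$ we have $n-\delta\le f'\le\ln2<n+\delta$, so the integrand equals $n$. Hence $g(x)=n(x-z)$ on $[y_z,x_M]$. Just to the right of $z$, the function $g$ is positive and has slope $n$. By Lemma 2.1,
$$
\tau_{\min}(g)\ge1/n(z). \tag{6}
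$$
The function $f$ is $(1,\varepsilon)$-linearly stable by Lemma 3.6, and $1/n(z)\to\Theta_1$ as $z\uparrow2$.

Now let $m\ge2$. For small $\eta>0$, the triple $(c_\eta,\varepsilon+\eta,\delta)$ satisfies (R). Take the one-dimensional pairs $(f,g)$ for this triple and apply Lemma 3.8. Then $\tilde g$ is a $\delta$-perturbation of $\tilde f$ at the origin. Letting $\eta\downarrow0$ and using the continuity of $\Theta_1$ gives the lower bound.

The last assertion is Lemma 2.2(ii). ∎

The constant $\Theta_1$ tends to infinity as $\delta\uparrow\varepsilon$. The following theorem shows that $c\varepsilon=1$ is the exact threshold for this behavior.

**Theorem 3.10.** *Let $c,\varepsilon>0$.*

*(i) If $c\varepsilon<1$, $f$ is $(c,\varepsilon)$-linearly stable and $g$ is $\varepsilon$-close to $f$, then*
$$
\tau_{\min}(g)\le\frac{9}{\varepsilon(1-c\varepsilon)^2}.
$$

*(ii) If $c\varepsilon\ge1$, there is a $(c,\varepsilon)$-linearly stable $f:\mathbb R\to\mathbb R$ whose $\delta$-perturbations, with $\delta$ ranging over $(0,\varepsilon)$, have unbounded moduli.*

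*Proof.* (i) Let $g$ be $\varepsilon$-close to $f$ at $0$, and let $T$ be the stated bound, so that $T\ge c$. By Lemma 3.2, it suffices to verify (2) for each $z\in C_\varepsilon$.

If $S_f=\{0\}$, then $C_\varepsilon=\{0\}$ by Proposition 3.4(i), and $y=0$ works. If $m=1$ and $S_f$ is a half-line, then Proposition 3.4(i), (ii) and the convexity of $C_{-\varepsilon}$ give $C_\varepsilon=S_f=C_{-\varepsilon}$. In that case $g(z)\le0$, and $y=z$ works.

In the remaining cases, either $S_f$ is bounded and not a singleton, or $m\ge2$ and $S_f$ is unbounded. In the latter case $\operatorname{bdry}(S_f)$ is unbounded, since the exterior of any ball is connected and meets both $S_f$ and its complement. Proposition 3.4(i) gives $d(z,S_f)\le\|z\|/2$. So in both cases there is $b\in\operatorname{bdry}(S_f)$ with $R:=\|b\|>0$ and $R\ge\|z\|/2$.

Put $t:=\varepsilon(1-c\varepsilon)/2$, so that $ct\le\min\{1/8,(1-c\varepsilon)/2\}$. Proposition 3.1(i), applied at the boundary point $b$, gives $\tau_{\min}(f+t\|\cdot-b\|)\le c$. Evaluating this error bound at $0$ yields $y$ with $\|y\|\le ctR$ and $f(y)\le-t\|y-b\|$. Then
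$$
g(y)\le-t(1-ct)R+\varepsilon ctR\le-\tfrac14\varepsilon(1-c\varepsilon)^2R,\qquad\|z-y\|\le\tfrac{17}{8}R.
$$
These inequalities imply (2).

(ii) Normalize $c=1$. Fix $z=3/2$ and $M\ge1+\varepsilon$ with $x_M>z$. The function $f_M$ does not depend on $\delta$, and the construction leading to (6) works for every $\delta\in(\ln2,\varepsilon)$. As $\delta\uparrow\varepsilon$, we have $n(z)\le(\varepsilon-\delta)/(3/e-1)\to0$. ∎

**Remark 3.11.** (a) By Proposition 3.1(i), nothing is lost when the added term $p$ is itself convex. The exponential loss comes from terms that remove curvature from $f$ while keeping $f+p$ convex.

(b) If $\delta<\varepsilon$ and (R) fails, then $c\delta<1$. If moreover $\delta\le\varepsilon/2$, Corollary 3.3 with $t=2\delta$ gives $\tau_{\min}(g)\le(e^{3c\delta}-1)/\delta<20c$. So in this case the loss is at most an absolute factor.

## 4. Optimal Stability Constants for Semi-infinite Convex Constraint Systems

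As in [11], a system $F$ consists of inequalities
$$
f_i(x)\le0\qquad(i\in I),
$$
where $I$ is a compact Hausdorff space, each $f_i:\mathbb R^m\to\mathbb R$ is convex, and $(i,x)\mapsto f_i(x)$ is continuous. Put
$$
f:=\max_{i\in I}f_i,\qquad I_f(x):=\{i:f_i(x)=f(x)\},\qquad\tau_{\min}(F):=\tau_{\min}(f),
$$
and assume that $\emptyset\ne S_f\ne\mathbb R^m$. By [11, Proposition 12],
$$
f'(x,h)=\max_{i\in I_f(x)}f_i'(x,h). \tag{7}
$$

Adding the same term to every $f_i$ adds it to $f$. We therefore call $F$ $(c,\varepsilon)$-linearly stable, at one boundary point or at all of them, when $f$ is. Stability at all boundary points is condition (iii) of [11, Theorem 15].

A system $G=(g_i)_{i\in I}$ is a *$\delta$-perturbation of $F$ at $\bar x\in\operatorname{bdry}(S_f)$* if
$$
g_i(\bar x)=f_i(\bar x)\quad\text{and}\quad\operatorname{Lip}(g_i-f_i)\le\delta\qquad\text{for all }i\in I.
$$
Its maximum function $g$ is then $\delta$-close to $f$ at $\bar x$. Condition (ii) of [11, Theorem 15] further requires, for all $x$,
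$$
I_g(x)\subseteq I_f(x)\ \text{ if }\inf_{\|h\|=1}f'(x,h)<0,\qquad I_f(x)\subseteq I_g(x)\ \text{ if }\inf_{\|h\|=1}f'(x,h)>0. \tag{8}
$$
The following theorem gives the optimal constant with and without this requirement.

**Theorem 4.1.** *Assume (R) and fix any $m\ge1$. Let $F$ range over the $(c,\varepsilon)$-linearly stable systems in $\mathbb R^m$.*

*(i) The supremum of $\tau_{\min}(G)$ over the $\delta$-perturbations $G$ of $F$ that satisfy (8) equals $\Theta_1$.*

*(ii) The supremum over all $\delta$-perturbations equals $\Theta_\kappa$. It is unchanged if every $f_i$ is required to be affine and every difference $g_i-f_i$ to be $\delta x_1$ or $-\delta x_1$.*

*Proof.* (i) A point $x\notin S_f$ does not minimize $f$, so (8) gives $I_g(x)\subseteq I_f(x)$. By (7), condition (3) holds, and Theorem 3.5 gives the upper bound. The examples in Theorem 3.9 are finite-valued. They are systems with one index, for which (8) is automatic, and so they give the lower bound.

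(ii) The upper bound follows from Theorem 3.5. For the lower bound, first let $m=1$ and $c=1$. Put $M:=1+\varepsilon$, take $z\in(2,2\kappa)$, and write $n:=n(z)$. Let $F$ consist of the affine functions appearing in (5), the function $M(x-2)$, and
$$
\ell(x):=n(x-z)-\delta x.
$$
Its index set is the disjoint union of a compact interval and four isolated points. Lemma 3.7 gives $\ell\le\psi$. Hence the maximum function of $F$ is $f_M$, and $F$ is $(1,\varepsilon)$-linearly stable by Lemma 3.6.

Add $\delta x$ to $\ell$ and subtract $\delta x$ from every other component. This gives a $\delta$-perturbation $G$ at $0$, with maximum function
$$
g(x)=\max\{f_M(x)-\delta x,\ n(x-z)\}.
$$
Since $z<2\kappa$, we have $f_M(z)-\delta z=(1+\varepsilon-\delta)z-2(1+\varepsilon)<0$. Thus $g(x)=n(x-z)$ near $z$, and Lemma 2.1 gives $\tau_{\min}(G)\ge1/n(z)$. This bound tends to $\Theta_\kappa$ as $z\uparrow2\kappa$.

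For $m\ge2$, take these systems for the parameters $(c_\eta,\varepsilon+\eta,\delta)$. With $N$ as in Lemma 3.8, replace each $f_i$ by the affine functions
$$
f_i(x_1)+N\langle\sigma,x'\rangle,\qquad\sigma\in\{-1,1\}^{m-1},
$$
and do the same with each $g_i$. The new maximum functions are $\tilde f$ and $\tilde g$. Apply Lemma 3.8 and let $\eta\downarrow0$. ∎

One may also try to shorten the test by using only the point at which the perturbations vanish. This still bounds the modulus, but the exponent doubles.

**Theorem 4.2.** *Let $c>0$ and $0<\delta<\varepsilon$. If $F$ is $(c,\varepsilon)$-linearly stable at $\bar x$ and $G$ is a $\delta$-perturbation of $F$ at the same point, not necessarily satisfying (8), then*
$$
\tau_{\min}(G)\le\Omega=\min_{\delta<t\le\varepsilon}\frac{e^{c(t+\delta)}-1}{t-\delta}.
$$
*No smaller constant is valid, even for affine systems in $\mathbb R$. If $\delta\le\varepsilon-1/c$, then $ce^{2c\delta}\le\Omega\le ce^{2c\delta+1}$.*

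*Proof.* The inequality is Corollary 3.3.

For optimality, let $c=1$ and $z\in(e,e^{1+\delta})$. Let $F$ consist of the affine functions in (5) and $\ell(x):=n(z)(x-z)-\delta x$. By Lemmas 3.6 and 3.7, its maximum function is $\psi$ and it is $(1,\varepsilon)$-linearly stable at $0$. Perturb it as in the preceding proof. Since $\psi(z)-\delta z=z(\ln z-1-\delta)<0$, we again get $\tau_{\min}(G)\ge1/n(z)$. This bound tends to $\Omega$ as $z\uparrow e^{1+\delta}$.

For the final estimates, put $s:=c(t-\delta)$. The inequality $e^{2c\delta+s}-1\ge se^{2c\delta}$ gives the lower one, and the choice $s=1$ gives the upper one. ∎

## 5. Conclusions

Common linear perturbations decide whether a global error bound is stable, but they can underestimate the modulus under Lipschitz perturbations by an exponential factor. In the range (R), Theorems 3.9 and 4.1 give the optimal constants for the implications (iii)⇒(ii) of [11, Theorems 10 and 15], in every dimension. They also show exactly what the active index conditions of [11] gain. Without those conditions, the full loss already occurs for linear systems whose rows are perturbed in two opposite directions. The radius of the linear test can always be kept precisely when $c\varepsilon<1$ (Theorem 3.10).

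For the test at all boundary points, the exact constants outside (R) are not determined here. Corollary 3.3 and Theorem 3.10(i) give upper bounds for them.
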